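# Noise Lends a Hand: Distribution-Free Prediction Intervals for Long-Term Effects from an Experiment Reservoir

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservoir of $n$ past experiments can be used to predict the long-term effect of a new experiment from its short-term estimates. Attaching a prediction interval is hard, because true effects are never observed and their distribution can in general be learned only at a logarithmic rate. We show that sampling noise in the *short-term* estimates can remove this barrier. We assume i.i.d. experiments and Gaussian sampling errors with known covariance, and we truncate interval lengths at a fixed large cap.

For any nonconstant affine predictor, we construct an interval with finite-sample marginal coverage under every distribution of effects. Its expected length exceeds that of the oracle band around the predictor by $O(n^{-\gamma}\log^3 n)$, where $\gamma\in(0,1]$ is an explicit function of the slope and the error covariance. If this band is optimal, a margin condition holds, and effects have heavier than Gaussian tails, then no valid procedure has a better exponent.

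We also prove a rigidity theorem, under the margin condition and a Gaussian lower bound on the effect distribution. An oracle interval whose endpoints are continuous, non-touching functions of one short-term index can be matched at a polynomial rate if and only if it is a straight, slanted band of constant width. Under the same conditions, bands around the nearest-neighbor predictor of Hartog et al. (2026), matched on unit-normalized trends, almost surely admit no polynomial rate. Leaving one direction out of the matching restores such a rate.

## 1 Introduction

Experimentation platforms make decisions after weeks about effects that unfold over months. The surrogate index of Athey et al. (2025) bridges this gap through assumptions on individual outcomes. An alternative is to treat completed experiments as the units of analysis (Daniels and Hughes, 1997; Tripuraneni et al., 2024; Bibaut et al., 2024). The Experiment Reservoir Surrogate (ERS) of Hartog et al. (2026) does so nonparametrically. It selects past experiments that resemble the new one and regresses their long-term average treatment effects (ATEs) on their short-term ATEs.

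Hartog et al. analyze the mean squared error of ERS when sampling noise is negligible, and they leave prediction intervals for the long-term ATE as an open direction. Without noise, conformal prediction (Vovk et al., 2005) would supply such intervals. With noise, it covers the long-term *estimate*, whereas the decision depends on the true effect. Passing from one to the other is a Gaussian deconvolution problem, for which rates over the usual smoothness classes are logarithmic (Fan, 1991).

The classical intervals for a true effect assume that effects are normal (Higgins et al., 2009). Armstrong et al. (2022) replace normality by moment constraints. Kaul and Gordon (2024), Einbinder et al. (2024) and Zheng et al. (2026) obtain finite-sample coverage of latent quantities by conformal arguments. To our knowledge, no distribution-free construction has been shown to approach the oracle length at a polynomial rate when the Gaussian noise level is fixed.

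We give such a construction. Our starting point is that the center of the interval is computed from noisy short-term ATEs. For a linear predictor, the prediction error therefore contains a Gaussian component of its own, and only part of the reservoir's noise has to be removed. We prove three results, for i.i.d. experiments with known Gaussian errors and with lengths capped at a fixed value.

**(a) A valid interval with a polynomial rate.** Consider the predictor $\mu+\beta'x$ with $\beta\neq0$. Let $\Sigma$ be the short-term error covariance, $\sigma^2$ the long-term error variance, and $\nu$ the covariance between the two errors. Our interval has finite-sample coverage for every effect distribution. Its excess length over the oracle band is $O(n^{-\gamma}\log^3n)$, where

$$
\gamma=\frac{\beta'\Sigma\beta}{\beta'\Sigma\beta+2(\sigma^2-2\beta'\nu)_+}. \tag{1}
$$

The effects need not have a density or any moments.

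**(b) The exponent is exact.** Suppose that this band is optimal, a margin condition holds, and the effects are heavy-tailed. Then no distribution-free procedure improves on (1), whatever the shape of the sets it reports.

**(c) Straightness is necessary.** Assume the margin condition and a Gaussian lower bound on the effect distribution. Among continuous single-index intervals of positive width, only straight slanted bands can be matched at a polynomial rate. In any dimension, a local extremum of an endpoint rules out a polynomial rate. So do the corners created by nearest-neighbor matching on normalized trends.

Several ingredients have precedents.

- Very smooth functionals in deconvolution can be estimated at polynomial rates (Butucea and Comte, 2009), while non-analytic ones cannot (Chen et al., 2025).
- Carroll et al. (2009) study prediction when past and future errors differ, and Eckles et al. (2025) use measurement noise as a source of randomization.
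- Our update is the quantile tracker of Gibbs and Candès (2021) and Angelopoulos et al. (2023), applied to a signed, non-monotone loss. Angelopoulos (2026) handles non-monotone losses through a stability correction. We instead start a monotone chain from its top state, as in Propp and Wilson (1996), and need no correction.

Section 2 presents the method and Section 3 the theory. Section 4 evaluates the exponent in an example. All proofs are in the Appendix.

## 2 Our Method: Calibration by Partial Deconvolution

### 2.1 Setting

Experiments $i=1,\dots,n$ form the reservoir, and $i=0$ is the target. Experiment $i$ has short-term ATEs $S^{(i)}\in\mathbb R^d$ and a long-term ATE $\tau^{(i)}\in\mathbb R$. Their estimates are

$$
X^{(i)}=S^{(i)}+\xi^{(i)},\qquad Y^{(i)}=\tau^{(i)}+\varepsilon^{(i)}.
$$

We observe $(X^{(i)},Y^{(i)})$ for $i\geq1$ and only $X^{(0)}$ for the target. Superscripts are dropped for a generic experiment.

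**Assumption 1.** The pairs $(S^{(i)},\tau^{(i)})$ are i.i.d. from an unknown superpopulation $F$. The errors $(\xi^{(i)},\varepsilon^{(i)})$ are i.i.d. centered Gaussian and independent of the effects. Their covariance is known and positive definite, with blocks $\mathrm{Var}(\xi)=\Sigma$, $\mathrm{Var}(\varepsilon)=\sigma^2$ and $\mathrm{Cov}(\xi,\varepsilon)=\nu$.

Typically $\nu\ne0$, because the same users generate both estimates. Write $b_0=\sigma^2-\nu'\Sigma^{-1}\nu>0$.

A *rule* is a map $x\mapsto I(x)\subset\mathbb R$ with measurable graph. Its miscoverage is $m_F(I)=\mathbb P_F(\tau\notin I(X))$. A *procedure* measurably computes a rule $\hat I$ from the reservoir, possibly with randomization. Fix $\alpha\in(0,1)$.

**Definition 2.1.** A procedure is *valid* if $\mathbb P_F\{\tau^{(0)}\in\hat I(X^{(0)})\}\geq1-\alpha$ for every $F$.

For a predictor $g$ and $q\in[0,\infty]$, the *band* $g\pm q$ is the rule $x\mapsto[g(x)-q,\,g(x)+q]$. The *oracle half-width* $q_g$ is the smallest $q$ whose band has miscoverage at most $\alpha$. Except in Corollary 3.4, we treat $g$ as fixed, for example because it was fitted on other experiments.

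### 2.2 Why short-term noise helps

Call $g$ *partially affine* if

$$
g(x)=\mu(Bx)+\beta(Bx)'x,\qquad B\nu=0,
$$

for a matrix $B$ and measurable functions $\mu,\beta$. The choice $B=0$ gives affine predictors, such as ERS without matching. A version of ERS that matches on $BX$ and regresses on $X$ is also of this form.

Let $U=BX$ and $\Sigma_B=\mathrm{Var}(\xi\mid B\xi)$. Define the following functions of $U$:

$$
a=\beta(U)'\Sigma_B\,\beta(U),\qquad b=a+\sigma^2-2\beta(U)'\nu,\qquad \gamma=\frac{a}{a+2(b-a)_+}.
$$

For $B=0$, the last expression is (1).

**Lemma 2.2.** *Under Assumption 1, let $g$ be partially affine. Then $b\geq b_0$, and there is a latent variable $Z$ such that, given $(U,Z)$,*

$$
\tau-g(X)\sim N(Z,a),\qquad R:=Y-g(X)\sim N(Z,b).
$$

We need a quantile of $|\tau-g(X)|$, and we observe copies of $R$. If $b\le a$, we can add noise to $R$ and apply ordinary conformal prediction. If $a=0$, we face a full deconvolution. In between, variance $b-a$ must be removed, but the variance $a$ that remains makes the target very smooth.

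### 2.3 The algorithm

Fix $n\geq2$ and a cap $Q>0$. For each experiment put

$$
\Omega^2=\frac{2\log n}{a+2(b-a)_+}.
$$

If $\gamma\log n\geq1$, define for $q\in[0,Q]$

$$
\psi_q=1+n^{-\gamma}-\frac2\pi\int_0^{\Omega}\frac{\sin(\omega q)}{\omega}\cos(\omega R)\,e^{(b-a)\omega^2/2}\,d\omega. \tag{2}
$$

Otherwise set $\psi_q=1$ on $[0,Q]$. In both cases, set $\psi_q=(Q+1-q)\psi_Q$ for $q\in(Q,Q+1]$.

For $q\le Q$, the statistic $\psi_q$ is a slightly conservative estimate of the miscoverage of $g\pm q$. It can be negative, and it need not be monotone in $q$.

> **Algorithm 1 (Calibration by partial deconvolution)**
>
> **Input:** the reservoir, a partially affine predictor $g$, the level $\alpha$, the cap $Q$.
>
> **Procedure:**
> 1. Set $M=2+(1+Q)\sqrt{n\log n/b_0}$ and $\eta=\min\{1/M,\ (\log n)^2/n\}$.
> 2. Start from $\lambda_0=Q+1$.
> 3. For $i=1,\dots,n$, update $\lambda_i=\lambda_{i-1}+\eta\,\big(\psi^{(i)}_{\lambda_{i-1}}-\alpha\big)$.
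>
> **Output:** the band $g\pm\lambda_n$ if $\lambda_n\le Q$, and the whole line otherwise.

The algorithm makes one pass through the reservoir and uses only aggregate data.

## 3 Theory of Distribution-Free Intervals

### 3.1 Benchmark and the price of validity

Validity is required under every $F$. Length is evaluated under the true superpopulation, which we denote by $F_0$:

$$
L(I)=\mathbb E_{F_0}\min\{|I(X)|,\,2Q\}.
$$

The cap gives the whole line a finite cost. It can be any large fixed number.

Let $\mathcal I$ be either the class $\mathcal I_{\rm all}$ of all rules or the class $\mathcal I_g$ of bands around a given $g$. We assume that $\mathcal I$ has a well-separated optimum.

**Assumption 2 (margin).** There are $\kappa,c_0>0$ and a rule $I^*\in\mathcal I$, with $m_{F_0}(I^*)=\alpha$ and $|I^*(x)|<2Q$ for all $x$, such that every $I\in\mathcal I$ satisfies

$$
\mathrm{Gap}(I):=m_{F_0}(I)-\alpha+\kappa\{L(I)-L(I^*)\}\ \geq\ c_0\,D(I)^2.
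$$

Here $D(I)=\mathbb P_{F_0}\{\tau\in I(X)\triangle I^*(X)\}$.

This is a form of the level-set condition of Polonik (1995). It implies that $I^*$, the *oracle*, is the shortest rule in $\mathcal I$ with coverage $1-\alpha$ under $F_0$.

**Lemma 3.1.** *Assumption 2 holds for all large $Q$ in each of the following cases.*

1. *$\mathcal I=\mathcal I_g$, and $|\tau-g(X)|$ has a nonincreasing density $f$ with $f'(q_g)<0$.*
2. *$\mathcal I=\mathcal I_{\rm all}$, and $\tau$ has a bounded conditional density $f(t\mid x)$ given $X=x$. For some $\kappa>0$, the rule $\{t:f(t\mid x)\geq\kappa\}$ has miscoverage $\alpha$, and $\mathbb P_{F_0}\{|f(\tau\mid X)-\kappa|\le h\}=O(h)$ as $h\downarrow0$.*

The *price of validity* at $F_0$ is

$$
\mathrm{Price}_n=\inf_{\hat I}\ \mathbb E_{F_0}L(\hat I)-L(I^*),
$$

where the infimum is over valid procedures with values in $\mathcal I$. These procedures may be tailored to $F_0$. Our lower bounds therefore hold at each fixed superpopulation, and not merely in the worst case.

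We say that $F_0$ *dominates* a law $G$ if $F_0\geq\epsilon G$ as measures for some $\epsilon>0$. We call $F_0$ *heavy-tailed* if it dominates every nondegenerate Gaussian law on $\mathbb R^{d+1}$. Student and Laplace laws qualify. Azevedo et al. (2020) report evidence of heavy tails in online experiments.

### 3.2 Benefit of short-term noise: the exact exponent

**Theorem 3.2.** *Under Assumption 1, let $g$ be partially affine.*

- **Validity.** *Algorithm 1 is valid for every $n\geq2$ and $Q>0$.*
- **Length.** *Suppose $\inf_u a(u)>0$. Let $F_0$ be any superpopulation with $q_g<Q$, and put $\pi_n=\mathbb E_{F_0}[n^{-\gamma(U)}]$. Then, for a constant $C$ that does not depend on $n$,*

$$
\mathbb E_{F_0}L(\hat I)-2q_g\le C\pi_n\log^3n,\qquad \mathbb E_{F_0}(\lambda_n-q_g)^2\le C\pi_n\log^3n.
$$

For a nonconstant affine predictor, $\pi_n=n^{-\gamma}$ with $\gamma$ given by (1).

To interpret the exponent, suppose $a<b$. The cutoff $\Omega$ causes a bias of about $e^{-a\Omega^2/2}$ and a variance of about $e^{(b-a)\Omega^2}/n$. In estimation one would balance the bias against the standard deviation, which gives $n^{-a/(2b)}$. Marginal coverage lets errors of opposite signs cancel, so here the bias is balanced against the variance. This gives the faster rate $n^{-a/(2b-a)}$. The next theorem shows that nothing better is possible.

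**Theorem 3.3.** *Let Assumptions 1 and 2 hold, and let $F_0$ be heavy-tailed. Suppose $I^*$ is a band of positive width around $\mu+\beta'x$. If $\beta\neq0$, then*

$$
\mathrm{Price}_n=n^{-\gamma+o(1)}
$$

*with $\gamma$ given by (1). If $\beta=0$, then $\mathrm{Price}_n\geq c/\log n$ for some $c>0$ and all large $n$.*

The hypotheses can be met with $\mathcal I=\mathcal I_{\rm all}$ for every slope and error covariance. Let $S_1\sim N(0,\Sigma)$ and $W\sim N(0,1)$. Let $e$ and the coordinates of $S_2$ be centered Laplace, with all of these variables independent. Put

$$
S=S_1+S_2,\qquad \tau=2\beta'S_1+\beta'S_2+W+e. \tag{3}
$$

This law is heavy-tailed. The error $\tau-\beta'X=\beta'(S_1-\xi)+W+e$ is independent of $X$. Its density is symmetric and has a negative derivative on $(0,\infty)$, so Lemma 3.1(2) applies.

The slope need not be known in advance. On half of the reservoir, compute

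$$
\hat\beta=\widehat{\mathrm{Var}}(X)^{-1}\{\widehat{\mathrm{Cov}}(X,Y)-\nu\},\qquad \hat\mu=\bar Y-\hat\beta'\bar X,
$$

with $\hat\beta=0$ if the inverse does not exist. Subtracting $\nu$ is the usual correction for shared sampling error (see Bibaut et al., 2024). Then run Algorithm 1 on the other half.

**Corollary 3.4.** *Under Assumption 1, this procedure is valid. Suppose $F_0$ has finite fourth moments, and let $g(x)=\mu+\beta'x$ be the linear projection of $\tau$ on $X$. If $\beta\ne0$, $q_g<Q$, and no affine predictor has a smaller oracle half-width, then*

$$
\mathbb E_{F_0}L(\hat I)\le 2q_g+O(n^{-\gamma}\log^3n).
$$

In particular, one procedure attains the optimal exponent at every superpopulation (3) with $\beta\neq0$, provided the cap is large enough.

### 3.3 Cost of curvature and matching: a rigidity theorem

Call the price *polynomial* if $\mathrm{Price}_n=O(n^{-\delta})$ for some $\delta>0$. A smooth predictor is locally almost linear, so one might expect a polynomial price for all smooth predictors with nonvanishing slope. This is false.

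For part (c) below, the *trend-matched ERS predictor* is built from $n_0$ training experiments. Given $x\neq0$, it selects the $k$ experiments whose normalized vectors $X_j/\|X_j\|$ are closest to $x/\|x\|$. It fits least squares with an intercept to their pairs $(X_j,Y_j)$ and evaluates the fit at $x$. This follows the matching rule in the application of Hartog et al. (2026), with normalization to unit length.

**Theorem 3.5.** *Let Assumptions 1 and 2 hold, and let $F_0$ dominate some nondegenerate Gaussian law.*

- **(a) Single index.** *Suppose $I^*(x)=[l(e'x),u(e'x)]$, where $e\ne0$ and $l,u:\mathbb R\to\mathbb R$ are continuous with $l<u$. The price is polynomial if and only if $l$ and $u$ are affine with the same nonzero slope.*
- **(b) Extrema.** *Suppose $I^*(x)=[l(x),u(x)]$ near a point $x_0\in\mathbb R^d$, where $l<u$ are continuous. If $l$ or $u$ has a local extremum at $x_0$, strict or not, then the price is not polynomial.*
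- **(c) Matching.** *Let $d\geq2$ and $d+1\le k<n_0$. For Lebesgue-almost every training sample, the following holds for the trend-matched ERS predictor $g$. If $\mathcal I=\mathcal I_g$ and $I^*$ has positive width, then the price is not polynomial.*

With one short-term metric, part (a) classifies all continuous oracle intervals of positive width. Any curvature, or any variation in width, destroys every polynomial rate.

Part (c) has a simple remedy. Choose $B$ of rank $d-1$ with $B\nu=0$, match on $BX$ (normalized or not), and continue to regress on all of $X$. The resulting predictor is partially affine and has finitely many slopes. Since $\Sigma_B\ne0$, each slope almost surely has $a>0$. Theorem 3.2 then gives a polynomial rate.

The omitted coordinate can be taken to be $\nu'\Sigma^{-1}X$ when $\nu\ne0$. If the error covariance is proportional to the user-level covariance, this is the linear surrogate-index estimate of the long-term effect.

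### 3.4 Do the errors have to be exactly Gaussian?

The weights in (2) can grow polynomially in $n$, which might seem to amplify departures from normality. For errors that arise by averaging over users, there is no such amplification. Recall that the *Lyapunov ratio* of a sum of independent centered terms is the sum of their third absolute moments divided by the cube of the sum's standard deviation.

**Proposition 3.6.** *Let $g$ be affine with $\beta\ne0$, and let the experiments be i.i.d. Suppose that, given an experiment's effects and other characteristics, $\beta'\xi$ and $\varepsilon-\beta'\xi$ are each sums of independent centered terms. Suppose their variances are the values $a$ and $b$ used by Algorithm 1, and their Lyapunov ratios are at most $\Lambda<(8\log n)^{-3/2}$. Then the coverage of Algorithm 1 is at least*

$$
1-\alpha-\{2+(b/a)^{3/2}\}\Lambda.
$$

With $N$ users per arm and bounded standardized third moments, the loss of coverage is $O(N^{-1/2})$, provided $N$ exceeds a constant multiple of $\log^3n$.

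### 3.5 Summary of comparisons

Under the assumptions of Theorems 3.3 and 3.5, the price depends on the oracle as follows.

| Oracle interval | Price of validity |
|---|---|
| Straight band, $2\beta'\nu\geq\sigma^2$ | $n^{-1+o(1)}$ |
| Straight band, $\beta\ne0$ and $2\beta'\nu<\sigma^2$ | $n^{-\gamma+o(1)}$ with $0<\gamma<1$ |
| Constant interval | at least $c/\log n$ |
| Any other continuous single-index interval | not polynomial |
| Band around trend-matched ERS | not polynomial |

## 4 Application to Daily Metrics

Suppose the daily ATE estimates have a common error variance and a common correlation $r$, as happens with a persistent user effect. Predict the ATE on a later day by a constant plus the average of the first $d$ daily estimates. Then

$$
a=\sigma^2\{r+(1-r)/d\},\qquad b-a=\sigma^2(1-2r).
$$

Formula (1) gives the following exponents.

| $r$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | $\geq0.5$ |
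|---|---|---|---|---|---|---|
| $d=1$ | 0.33 | 0.38 | 0.45 | 0.56 | 0.71 | 1 |
| $d=14$ | 0.03 | 0.09 | 0.18 | 0.30 | 0.53 | 1 |

For a fixed predictor, the exponent does not depend on the number of users. It increases with the correlation between short-term and long-term errors. Thus the correlation that biases a naive regression across experiments also makes calibration easier.

## 5 Conclusion

With known Gaussian sampling errors, distribution-free intervals for a true long-term effect can approach the oracle band around an affine predictor at a polynomial rate. Under margin and tail conditions, we identified the exact exponent and showed that straight slanted bands are the only continuous single-index intervals with this property.

These results concern the excess over an oracle that sees the same noisy short-term data. They do not say that noisier experiments yield shorter intervals. The tuning of Algorithm 1 was chosen for the proofs and is very conservative for reservoirs of a few hundred experiments.

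Three questions remain open: the exact exponent at light-tailed superpopulations, a full classification beyond a single index, and the effect of estimating the error covariance.

## Appendix A: Proofs

Constants $c,C>0$ may change from line to line and never depend on $n$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### A.1 Proof of Lemma 2.2

Let $\xi^\perp=\xi-\mathbb E[\xi\mid B\xi]$. Since $\mathrm{Cov}(B\xi,\varepsilon)=B\nu=0$, the Gaussian vector $(\xi^\perp,\varepsilon)$ is independent of $(S,\tau,B\xi)$. It satisfies $\mathrm{Var}(\xi^\perp)=\Sigma_B$ and $\mathrm{Cov}(\xi^\perp,\varepsilon)=\nu$.

Put $Z=\tau-\mu(U)-\beta(U)'(X-\xi^\perp)$. Then $(U,Z)$ is a function of $(S,\tau,B\xi)$, and

$$
\tau-g(X)=Z-\beta(U)'\xi^\perp,\qquad R=Z+\varepsilon-\beta(U)'\xi^\perp.
$$

This gives both conditional laws. Finally, $b$ is the variance of $\varepsilon$ minus a linear function of $\xi$, so $b\geq\mathrm{Var}(\varepsilon\mid\xi)=b_0$. ∎

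### A.2 Proof of Theorem 3.2

**Properties of $\psi$.** The definition of $\Omega$ gives

$$
e^{-a\Omega^2/2}=n^{-\gamma},\qquad e^{(b-a)_+\Omega^2}=n^{1-\gamma},\qquad b\,\Omega^2\le2\log n.
$$

For $a>0$, Lemma 2.2 and Fourier inversion give

$$
\mathbb P\{|\tau-g(X)|\le q\mid U,Z\}=\frac2\pi\int_0^\infty\frac{\sin(\omega q)}\omega\cos(\omega Z)e^{-a\omega^2/2}d\omega.
$$

Also, $\mathbb E[\cos(\omega R)\mid U,Z]=\cos(\omega Z)e^{-b\omega^2/2}$. Hence the integral term in (2) is conditionally unbiased for the part of this expression over $[0,\Omega]$. When $\gamma\log n\geq1$, the remaining part is at most

$$
\frac2\pi\int_\Omega^\infty\frac{e^{-a\omega^2/2}}{\omega}d\omega\le\frac{2n^{-\gamma}}{\pi a\Omega^2}=\frac{n^{-\gamma}}{\pi\gamma\log n}\le n^{-\gamma}
$$

in absolute value. When $\gamma\log n<1$, we have $\psi_q=1\le3n^{-\gamma}$. In both cases, for $q\in[0,Q]$,

$$
0\le\mathbb E[\psi_q\mid U,Z]-\mathbb P\{|\tau-g(X)|>q\mid U,Z\}\le3n^{-\gamma}. \tag{4}
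$$

Differentiating (2) shows that, on $[0,Q]$,

$$
|\partial_q\psi_q|\le\sqrt{n^{1-\gamma}\log n/b_0},\qquad|\psi_q|\le2+Q\sqrt{n^{1-\gamma}\log n/b_0}. \tag{5}
$$

Thus $q\mapsto\psi_q$ is $M$-Lipschitz on $[0,Q+1]$.

Let $m(q)$ be the miscoverage of $g\pm q$ for $q\le Q$. Extend it by $m(q)=(Q+1-q)m(Q)$ for $q\in(Q,Q+1]$. By (4),

$$
m(q)\le\mathbb E\psi_q\le m(q)+3\pi_n\qquad\text{on }[0,Q+1]. \tag{6}
$$

**Validity.** Define $T_i(\lambda)=\lambda+\eta(\psi^{(i)}_\lambda-\alpha)$. These maps are i.i.d., and they are nondecreasing because $\eta M\le1$. Since $\psi_0\geq1$ and $\psi_{Q+1}=0$, they map $[0,Q+1]$ into itself.

Let $T_{n+1}$ be an independent copy and put $\lambda_{n+1}=T_{n+1}(\lambda_n)$. By monotonicity,

$$
\lambda_{n+1}=T_{n+1}\circ\dots\circ T_2(\lambda_1)\le T_{n+1}\circ\dots\circ T_2(Q+1).
$$

The right side has the law of $\lambda_n$. Therefore

$$
0\geq\mathbb E\lambda_{n+1}-\mathbb E\lambda_n\geq\eta\{\mathbb E\,m(\lambda_n)-\alpha\}.
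$$

Given the reservoir, the miscoverage of the output is $m(\lambda_n)$ if $\lambda_n\le Q$, and it is $0\le m(\lambda_n)$ otherwise. This proves validity.

**Length.** Let $a_0=\inf a$. On $[0,Q]$,

$$
m(q)=\mathbb E\Big[\Phi\Big(\frac{Z-q}{\sqrt a}\Big)+\Phi\Big(\frac{-Z-q}{\sqrt a}\Big)\Big]. \tag{7}
$$

So $m(q_g)=\alpha$, $f:=-m'(q_g)>0$, and $|m''|\le1/a_0$ on $[0,Q]$. The extended function $m$ is nonincreasing and $q_g<Q$. Consequently, for all $\lambda\in[0,Q+1]$ and $e=\lambda-q_g$,

$$
\{m(\lambda)-\alpha\}e\le-ce^2,\qquad|m(\lambda)-\alpha+fe|\le Ce^2. \tag{8}
$$

Since $\pi_n\geq1/n$, it suffices to consider large $n$, for which $\eta=(\log n)^2/n$. By (5), $\mathbb E(\psi_\lambda-\alpha)^2\le Cn\pi_n\log n$. Put $e_i=\lambda_i-q_g$. From (6) and (8),

$$
\mathbb Ee_{i+1}^2\le(1-2c\eta)\mathbb Ee_i^2+6\eta\pi_n\mathbb E|e_i|+C\eta^2n\pi_n\log n\le(1-c\eta)\mathbb Ee_i^2+C\eta\pi_n\log^3n.
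$$

Because $\eta n=\log^2n$, iteration gives $\mathbb Ee_i^2\le C\pi_n\log^3n$ for all $i\geq n/2$. For these $i$, (6) and the second part of (8) give

$$
|\mathbb Ee_{i+1}|\le(1-\eta f)|\mathbb Ee_i|+C\eta\pi_n\log^3n.
$$

Iterating from $\lceil n/2\rceil$ to $n$ yields $|\mathbb Ee_n|\le C\pi_n\log^3n$. Since $L(\hat I)\le2\lambda_n$, the theorem follows.

The constant depends only on $\alpha$, $Q$, $b_0$, and positive lower bounds for $a_0$, $f$ and $Q-q_g$. ∎

### A.3 Proof of Lemma 3.1

*Case 1.* Take $I^*=g\pm q_g$ and $\kappa=f(q_g)/2$. For $q\le Q$,

$$
\mathrm{Gap}(g\pm q)=\int_{q_g}^q\{f(q_g)-f(r)\}dr\geq c(q-q_g)^2,
$$

while $D(g\pm q)\le C|q-q_g|$. For $q>Q$, the gap is at least $f(q_g)(Q-q_g)-\alpha$, which exceeds $1$ when $Q$ is large.

*Case 2.* Let $I^*$ be the stated level set, so that $|I^*(x)|\le1/\kappa$. Take $2Q\geq3/\kappa$. The gap is the expectation over $X$ of

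$$
\mathbb P\{\tau\notin I(x)\mid x\}-\mathbb P\{\tau\notin I^*(x)\mid x\}+\kappa\big(\min\{|I(x)|,2Q\}-|I^*(x)|\big).
$$

If $|I(x)|\le2Q$, this equals $\int_{I(x)\triangle I^*(x)}|f(t\mid x)-\kappa|\,dt$. Otherwise it is at least $1$. Splitting according to whether $|f-\kappa|\le h$ gives, for every $h>0$,

$$
D(I)\le Ch+C\,\mathrm{Gap}(I)/h+\mathrm{Gap}(I).
$$

Optimizing over $h$ and using $D\le1$ gives $D(I)^2\le C\,\mathrm{Gap}(I)$. ∎

### A.4 Proof of Theorem 3.3

We begin with a two-point bound in the spirit of Brown and Low (1996).

**Lemma A.1.** *Let Assumptions 1 and 2 hold, and let $F_0$ dominate a law $G$. Let $\chi=\chi(S,\tau)$ satisfy $|\chi|\le2$ and $\mathbb E_G\chi=0$. Suppose $A,V>0$ satisfy*

$$
|\mathbb E_G[\chi\mid X,\tau]|\le2A\ \text{ a.s.},\qquad\mathbb E_G\big[\mathbb E_G(\chi\mid X,Y)^2\big]\le V.
$$

*Put $p=|\mathbb E_G[\chi\,\mathbf 1\{\tau\notin I^*(X)\}]|$. Then*

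$$
\mathrm{Price}_n\geq c\min\Big\{p,\ \frac{p^2}{A^2+nV}\Big\},
$$

*where $c>0$ does not depend on $n$, $\chi$, $A$ or $V$.*

*Proof.* Choose $\epsilon>0$ with $F_0\geq2\epsilon G$. Changing the sign of $\chi$ if necessary, assume that the expectation defining $p$ is nonnegative. For $s\in[0,1]$, the formula $dF_1=dF_0+s\epsilon\chi\,dG$ defines a probability measure.

For any $I\in\mathcal I$, conditioning on $(X,\tau)$ and using $2\epsilon G\le F_0$ gives

$$
m_{F_1}(I)-m_{F_0}(I)\geq s\epsilon p-sA\,D(I).
$$

Put $w(I)=\kappa\{L(I^*)-L(I)\}$, so that $\mathrm{Gap}=m_{F_0}-\alpha-w$. By Assumption 2,

$$
m_{F_1}(I)-\alpha-w(I)\geq c_0D(I)^2+s\epsilon p-sA\,D(I)\geq\Delta:=s\epsilon p-\frac{s^2A^2}{4c_0}. \tag{9}
$$

Both $w$ and $\mathrm{Gap}$ are bounded, and $|m_{F_0}-\alpha|\le D$. Hence

$$
w^2\le2D^2+2\,\mathrm{Gap}^2\le C\,\mathrm{Gap}.
$$

Take a valid procedure with excess length $\mathcal E$ at $F_0$, and write $w=w(\hat I)$. Then $\mathbb E_{F_0}w=-\kappa\mathcal E$. Validity at $F_0$ gives $\mathbb E_{F_0}\mathrm{Gap}(\hat I)\le\kappa\mathcal E$, so $\mathbb E_{F_0}w^2\le C\mathcal E$. Validity at $F_1$ and (9) give $\mathbb E_{F_1}w\le-\Delta$.

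Let $P_0,P_1$ be the laws of the reservoir and the auxiliary randomness under $F_0,F_1$. Put $H^2=\int(\sqrt{dP_1}-\sqrt{dP_0})^2$. This quantity is subadditive over independent experiments and is bounded for each by the chi-squared divergence. Since $F_0\geq2\epsilon G$, we get $H^2\le ns^2\epsilon V/2$.

Now use the identity

$$
dP_1-dP_0=(\sqrt{dP_1}-\sqrt{dP_0})^2+2\sqrt{dP_0}\,(\sqrt{dP_1}-\sqrt{dP_0})
$$

and the Cauchy–Schwarz inequality:

$$
\Delta-\kappa\mathcal E\le\mathbb E_{F_0}w-\mathbb E_{F_1}w\le\|w\|_\infty H^2+2H\sqrt{\mathbb E_{F_0}w^2}\le C(H^2+\mathcal E).
$$

Thus $sp\le C_1\{\mathcal E+s^2(A^2+nV)\}$ for a constant $C_1$. Taking $s=\min\{1,\ p/[2C_1(A^2+nV)]\}$ proves the lemma. ∎

**Proof of Theorem 3.3.** The upper bound is Theorem 3.2 with $B=0$. For the lower bound, fix $v>0$ and let $G$ be the law of

$$
S\sim N(0,v\Sigma),\qquad\tau=\mu+(1+1/v)\beta'S+W,
$$

where $W\sim N(0,v)$ is independent of $S$. Being heavy-tailed, $F_0$ dominates $G$.

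Under $G$, the prediction error is

$$
R^*=\tau-\mu-\beta'X=W+\beta'(S/v-\xi).
$$

The pair $(W,R^*)$ is independent of $X$, and $\mathrm{Var}(R^*)=v_*:=v+a(1+1/v)$. Hence

$$
W\mid X,\tau\ \sim\ N(vR^*/v_*,\ a_v),\qquad a_v=v-v^2/v_*.
$$

Next,

$$
Y-\mu-(1+1/v)\beta'X=W+e_v,\qquad e_v=\varepsilon-(1+1/v)\beta'\xi,
$$

and $W$ is independent of $(X,e_v)$. With $b_v'=\mathrm{Var}_G(e_v\mid X)$, it follows that

$$
b_v:=\mathrm{Var}_G(W\mid X,Y)=\frac{vb_v'}{v+b_v'}.
$$

Since $\mathrm{Var}_G(X)=(1+v)\Sigma$ and $\mathrm{Cov}(X,e_v)$ stays bounded, $b_v'\to b$ as $v\to\infty$. Thus $a_v\to a$ and $b_v\to b$.

Take $\chi=\cos(\omega W)-e^{-v\omega^2/2}$ and put $\omega_*=v\omega/v_*$. Then

$$
\mathbb E_G[\chi\mid X,\tau]=e^{-a_v\omega^2/2}\{\cos(\omega_*R^*)-e^{-v_*\omega_*^2/2}\}.
$$

So Lemma A.1 applies with $A=e^{-a_v\omega^2/2}$ and $V=e^{-b_v\omega^2}$.

Let $q^*>0$ be the half-width of $I^*$, and let $\phi_*$ be the $N(0,v_*)$ density. Two integrations by parts give

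$$
\int_{q^*}^\infty\cos(\omega_*r)\phi_*(r)\,dr=-\frac{\phi_*(q^*)\sin(\omega_*q^*)}{\omega_*}+O(\omega_*^{-2}).
$$

Call $\omega$ *admissible* if it is large enough and $|\sin(\omega_*q^*)|=1$. The admissible values form an arithmetic progression, and they satisfy $p\geq cA/\omega$. For these values, Lemma A.1 yields

$$
\mathrm{Price}_n\geq c\,\omega^{-2}\min\big\{e^{-a_v\omega^2/2},\ n^{-1}e^{(b_v-a_v)\omega^2}\big\}. \tag{10}
$$

A fixed admissible $\omega$ gives $\mathrm{Price}_n\geq c/n$. This settles the case $a\geq b$.

If $a<b$, take $v$ so large that $a_v<b_v$. Let $\omega$ be the smallest admissible value with $\omega^2\geq2\log n/(2b_v-a_v)$. The minimum in (10) is then its first term, and $\omega^2=2\log n/(2b_v-a_v)+O(\sqrt{\log n})$. Therefore

$$
\liminf_{n\to\infty}\frac{\log\mathrm{Price}_n}{\log n}\geq-\frac{a_v}{2b_v-a_v}.
$$

Letting $v\to\infty$ gives the exponent $a/(2b-a)=\gamma$. If $\beta=0$, then $a_v=0$, and the same choice of $\omega$ in (10) gives $c/\log n$. ∎

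### A.5 Proof of Corollary 3.4

Validity follows from Theorem 3.2 after conditioning on the first half.

Write $\vartheta=(\mu,\beta)$. For an affine predictor, (7) holds with $Z=\tau-\mu-\beta'S$ and $a=\beta'\Sigma\beta$. Since $\mathbb E\|S\|^2<\infty$, this expression is twice continuously differentiable in $(q,\mu,\beta)$ wherever $\beta\neq0$. Its $q$-derivative is negative.

By the implicit function theorem, the oracle half-width $q(\tilde\vartheta)$ is twice continuously differentiable near $\vartheta$. It is minimized at $\vartheta$, so there $q(\tilde\vartheta)-q_g\le C\|\tilde\vartheta-\vartheta\|^2$.

The estimate $\hat\vartheta$ is a function of sample moments that have finite variance. This function is smooth near the population moments, where it equals $\vartheta$. Hence

$$
\mathbb E\min\{\|\hat\vartheta-\vartheta\|^2,1\}\le C/n.
$$

In particular, the event $\|\hat\vartheta-\vartheta\|\le1/\log n$ fails with probability $O(n^{-1}\log^2n)$.

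On this event, for large $n$, the constant in Theorem 3.2 is uniform. The exponent (1) is locally Lipschitz in $\beta$, so $(n/2)^{-\gamma(\hat\beta)}\le Cn^{-\gamma}$. Off the event, $L(\hat I)\le2Q$. Adding these contributions proves the claim. ∎

### A.6 Proof of Theorem 3.5

A polynomial price forces the graph of the oracle to have almost no Fourier content near the vertical direction. We establish this first and then derive its geometric consequences.

Let $E=\{(x,t):t\in I^*(x)\}$. For small $v>0$, $F_0$ dominates the law $G$ under which $S\sim N(0,v\Sigma)$ and $\tau\sim N(0,v)$ are independent. Let $w(x,t)=w_1(x)w_2(t)$ be the Gaussian density of $(X,\tau)$ under $G$. Define

$$
J(\zeta,\omega)=\int_Ee^{i(\zeta'x+\omega t)}w(x,t)\,dx\,dt.
$$

**Lemma A.2.** *Under the assumptions of Theorem 3.5, suppose the price is polynomial. Then there are $c_1,c,C>0$ such that*

$$
|J(\zeta,\omega)|\le Ce^{-c\omega^2}\qquad\text{on }\Gamma=\{\|\zeta\|<c_1|\omega|\}. \tag{11}
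$$

*The same holds with $E$ replaced by its complement.*

*Proof.* Write $\theta=(S,\tau)$ and $y=(\zeta,\omega)$. Let $\chi$ be the real or the imaginary part of $e^{iy'\theta}-\mathbb E_Ge^{iy'\theta}$. Lemma A.1 applies with $A=1$ and $V=e^{-b_1\|y\|^2}$, where $b_1>0$ is the smallest eigenvalue of $\mathrm{Var}_G(\theta\mid X,Y)$.

Take $n=\lceil1/V\rceil+1$, so that $nV\le3$. Then

$$
p^2\le C\,\mathrm{Price}_n\le Ce^{-\delta b_1\|y\|^2}.
$$

Since $\mathbb E_Ge^{iy'\theta}$ also has Gaussian decay,

$$
\big|\mathbb E_G[e^{iy'\theta}\mathbf 1_E(X,\tau)]\big|\le Ce^{-c\|y\|^2},
$$

and likewise for $E^c$.

Under $G$, we have $S\mid X,\tau\sim N(\bar vX,\bar v\Sigma)$ with $\bar v=v/(1+v)$. So the last expectation equals $e^{-\bar v\zeta'\Sigma\zeta/2}J(\bar v\zeta,\omega)$. Hence $|J(\zeta,\omega)|\le Ce^{C\|\zeta\|^2-c\omega^2}$, which implies (11). ∎

From now on, assume that the price is polynomial. Suppose $\varphi(x)=\int e^{i\zeta'x}\,\hat\varphi(d\zeta)$ for a finite complex measure $\hat\varphi$, and put

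$$
N_\varphi(t)=\int\varphi(x)\mathbf 1_E(x,t)w(x,t)\,dx.
$$

The Fourier transform of $N_\varphi$ is $\int J(\zeta,\omega)\hat\varphi(d\zeta)$. By (11) and $|J|\le1$, its modulus is at most

$$
Ce^{-c\omega^2}|\hat\varphi|(\mathbb R^d)+|\hat\varphi|\{\|\zeta\|\geq c_1|\omega|\}. \tag{12}
$$

If $\hat\varphi$ has Gaussian tails, then (12) has Gaussian decay. By Fourier inversion, $N_\varphi$ then agrees almost everywhere with an entire function of order at most two. The same holds for $E^c$.

**Proof of (b).** The argument is a version of Holmgren's uniqueness principle (compare Hörmander, 1990, Section 8.5).

Suppose $u$ has a local maximum $t_0=u(x_0)$. For some $r\in(0,1)$, the set $E$ is disjoint from

$$
\{\|x-x_0\|\le r,\ t_0<t<t_0+r\}.
$$

On the other hand, $E$ meets every neighborhood of $(x_0,t_0)$ in positive measure, because $l<u$ are continuous.

For $\rho\geq1$, take $\varphi(x)=e^{-\rho\|x-x_0\|^2}$ and write $N_\rho$ for the entire version of $N_\varphi$. Here $|\hat\varphi|$ is the Gaussian law with covariance $2\rho$ times the identity. So (12) is at most $Ce^{-c\omega^2/\rho}$, with constants independent of $\rho$. It follows that $|N_\rho(z)|\le e^{C\rho}$ on the disc $|z-t_0|\le r$. The disjointness above gives $N_\rho\le Ce^{-\rho r^2}$ on $[t_0,t_0+r]$.

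Slit the disc along this segment, and let $h(z)$ be the harmonic measure of the circle. The slit disc is simply connected, so its boundary points are regular and $h(z)\to0$ as $z\to t_0$. By the maximum principle,

$$
\log|N_\rho(z)|\le\{1-h(z)\}(C-\rho r^2)+C\rho\,h(z).
$$

So there is $r'>0$, independent of $\rho$, such that $N_\rho(t)\le Ce^{-\rho r^2/2}$ whenever $|t-t_0|<r'$. However, restricting to $\|x-x_0\|<r/2$ shows that

$$
\int_{|t-t_0|<r'}N_\rho(t)\,dt\geq ce^{-\rho r^2/4}.
$$

This is a contradiction for large $\rho$.

At a local minimum of $u$, the set $E^c$ is disjoint from a box just below $(x_0,t_0)$ and meets every neighborhood of that point in positive measure. The same argument applies, with the slit on the other side. The two cases for $l$ are symmetric.

**Proof of (a).** Sufficiency follows from Theorem 3.2. For necessity, part (b) shows that $l$ and $u$ have no local extrema. Both are therefore strictly monotone, and their ranges are open intervals.

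For each $t$, the set $\{z\in\mathbb R:l(z)\le t\le u(z)\}$ is an interval, possibly empty or unbounded. Denote its endpoints by $x_-(t)\le x_+(t)$. Because $l<u$, its finite endpoints are exactly $l^{-1}(t)$ and $u^{-1}(t)$, whenever these exist, and they are distinct.

Rescale $e$ so that $e'X\sim N(0,1)$ under $G$. For $s\in\{0,1\}$ and $j\in\{0,1,2,3\}$, take $\varphi(x)=\varphi_1(e'x)$, where

$$
\varphi_1(z)\phi(z)=\frac d{dz}\big\{(z-s)^je^{-(z-s)^2}\big\}.
$$

The function $\varphi_1$ is a polynomial times a Gaussian, so $\hat\varphi$ has Gaussian tails. Dividing $N_\varphi$ by $w_2$ shows that

$$
h_j(t)=(x_+-s)^je^{-(x_+-s)^2}-(x_--s)^je^{-(x_--s)^2} \tag{13}
$$

agrees almost everywhere with an entire function of order at most two. In (13), an infinite endpoint contributes zero, and $h_j=0$ if the interval is empty.

Let $\mathcal M$ be the field of quotients of entire functions of order at most two. We use the following fact.

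> If $P,H\in\mathcal M$ and $e^P=H$ on a real interval, then $P$ is a polynomial of degree at most two.

Indeed, the identity extends to the plane minus the poles. A pole of $P$ would be an essential singularity of $H$, so $P$ is entire. Then $H=e^P$ is a zero-free entire function of order at most two, and Hadamard's factorization theorem applies.

*Step 1: both ranges equal $\mathbb R$.* Suppose first that the ranges are disjoint. On the range of $l$, with $s=0$, we have $l^{-1}=h_1/h_0$ and $e^{-(l^{-1})^2}=\pm h_0$. By the fact, $(l^{-1})^2$ is a polynomial there. But this range has a finite endpoint, at which $|l^{-1}|\to\infty$. This is a contradiction, so the ranges overlap.

When both endpoints are finite,

$$
h_1^2-h_0h_2=(x_+-x_-)^2e^{-P_s}>0,\qquad P_s:=(x_+-s)^2+(x_--s)^2. \tag{14}
$$

Otherwise $h_1^2-h_0h_2=0$. A nonzero entire function has isolated zeros, so almost every $t$ lies in both ranges. Both ranges are therefore $\mathbb R$.

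The functions $x_\pm$ are now continuous, so (13) agrees with its entire version for all real $t$. Since $l<u$ are monotone bijections, they have the same direction. Hence $x_++x_-$ is not constant.

*Step 2: the sum of the endpoints is affine.* Let $\sigma_1$ and $\sigma_2$ be the sum and the product of $x_+-s$ and $x_--s$. Then

$$
h_{j+2}=\sigma_1h_{j+1}-\sigma_2h_j\qquad(j=0,1).
$$

By (14) and Cramer's rule, $\sigma_1,\sigma_2\in\mathcal M$. Hence $P_s$ and $(x_+-x_-)^2$ lie in $\mathcal M$. By (14), so does $e^{-P_s}$. The fact shows that $P_0$ and $P_1$ are polynomials of degree at most two.

Since $P_0-P_1=2(x_++x_-)-2$, the sum $x_++x_-$ is a polynomial. It is affine, because $(x_++x_-)^2\le2P_0$ on $\mathbb R$.

*Step 3: the difference is constant.* The function $(x_+-x_-)^2=2P_0-(x_++x_-)^2$ is a polynomial of degree at most two. With $s=0$,

$$
h_0=-(x_+-x_-)\cdot(x_++x_-)\,e^{-P_0/2}\,\frac{\sinh z}{z},\qquad z=\frac{x_+^2-x_-^2}2.
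$$

Here $z^2$ is a polynomial in $t$, and $\sinh z/z$ is an entire function of $z^2$. So the factor multiplying $x_+-x_-$ is entire and not identically zero. It follows that $x_+-x_-$ extends meromorphically to the plane.

A meromorphic function whose square is a polynomial of degree at most two is affine. Being positive on $\mathbb R$, the difference $x_+-x_-$ is constant.

Thus $l^{-1}$ and $u^{-1}$ are affine with the same nonzero slope, and so are $l$ and $u$.

**Proof of (c).** We show that $E$ has a corner and that (11) forbids corners.

*Existence of a corner.* Put $e_j=X_j/\|X_j\|$. For a set $\mathcal K$ of $k$ training indices, let

$$
P_{\mathcal K}=\{x:x'(e_i-e_j)\geq0\text{ for all }i\in\mathcal K,\ j\notin\mathcal K\}.
$$

For almost every sample, the cones $P_{\mathcal K}$ with nonempty interior tile $\mathbb R^d$. On the interior of each, $g(x)=\mu_{\mathcal K}+\beta_{\mathcal K}'x$.

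Almost surely the $e_j$ affinely span $\mathbb R^d$, since $d\geq2$ and $n_0\geq d+1$. If both $x$ and $-x$ lie in $P_{\mathcal K}$, then all the values $x'e_j$ coincide, so $x=0$. Thus no $P_{\mathcal K}$ contains a line.

The intercept is $\mu_{\mathcal K}=\sum_{j\in\mathcal K}c_{j,\mathcal K}Y_j$, where the weights are rational functions of the $X_j$ and sum to one. By symmetry among the indices in $\mathcal K$, no weight vanishes identically. So all weights are nonzero almost surely. Different sets $\mathcal K$ then give different linear forms in $Y$, and the intercepts are almost surely distinct.

Among the cones with nonempty interior, choose the one with the largest intercept. Let $q^*>0$ be the half-width of $I^*$, and put $z_0=(0,\mu_{\mathcal K}+q^*)$. Near $z_0$, and up to a null set, $E$ coincides with $z_0+K$, where

$$
K=\{(x,t):x\in P_{\mathcal K},\ t\le\beta_{\mathcal K}'x\}.
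$$

This polyhedral cone has nonempty interior and contains no line.

*Corners are impossible.* Let $\chi(z)=\int e^{iy'z}\hat\chi(y)\,dy$, where $\hat\chi$ is smooth and has compact support in $\Gamma$. Then

$$
\rho^{d+1}\int_Ew(z)\chi\{\rho(z-z_0)\}\,dz=\rho^{d+1}\int\hat\chi(y)e^{-i\rho y'z_0}J(\rho y)\,dy.
$$

As $\rho\to\infty$, the right side tends to zero by (11). The left side tends to $w(z_0)\int_K\chi$ by dominated convergence. Hence $\int_K\chi=0$.

Choose $y_0$ with $y_0'z>0$ on $K\setminus\{0\}$, and triangulate $K$ into simplicial cones. Suppose the imaginary part of $y$ is a positive multiple of $y_0$. A simplicial cone with generators $v_0,\dots,v_d$ then contributes

$$
|\det(v_0,\dots,v_d)|\prod_{j=0}^d\frac{i}{y'v_j}
$$

to $\int_Ke^{iy'z}dz$. The total is a rational function $r(y)$ with $r(iy_0)>0$.

If the support of $\hat\chi$ also avoids the finitely many hyperplanes $y'v_j=0$, then

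$$
0=\int_K\chi=\lim_{\epsilon\downarrow0}\int_K\chi(z)e^{-\epsilon y_0'z}dz=\lim_{\epsilon\downarrow0}\int\hat\chi(y)\,r(y+i\epsilon y_0)\,dy=\int\hat\chi(y)\,r(y)\,dy.
$$

So $r$ vanishes on a nonempty open subset of $\mathbb R^{d+1}$, and therefore identically. This contradicts $r(iy_0)>0$. ∎

### A.7 Proof of Proposition 3.6

We use two classical bounds for a standardized sum of independent centered terms with Lyapunov ratio at most $\Lambda$.

- Its distribution function is within $\Lambda$ of $\Phi$ (van Beek, 1972).
- Its characteristic function $\varphi$ satisfies $|\varphi(t)-e^{-t^2/2}|\le\Lambda|t|^3e^{-t^2/2}$ for $|t|<1/(2\Lambda^{1/3})$ (Chung, 2001, Section 7.4).

Condition on the experiment's characteristics, which fix $Z=\tau-\mu-\beta'S$. We have $\sqrt b\,\Omega\le\sqrt{2\log n}<1/(2\Lambda^{1/3})$, so the second bound applies at every frequency in (2). The conditional mean of $\psi_q$ therefore differs from its Gaussian value by at most

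$$
\frac2\pi\int_0^\infty\Lambda b^{3/2}\omega^2e^{-a\omega^2/2}d\omega\le\Lambda(b/a)^{3/2}.
$$

By the first bound, the conditional miscoverage of $g\pm q$ differs from its Gaussian value by at most $2\Lambda$. Combining these estimates with (4) gives

$$
\mathbb E\psi_q\geq m(q)-\{2+(b/a)^{3/2}\}\Lambda\qquad\text{on }[0,Q+1].
$$

The maps $T_i$ remain i.i.d. and nondecreasing. The validity argument of Section A.2 now gives the stated coverage. ∎
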